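# The Sample Complexity of Predicting Correlated Equilibria in Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse optimal control predicts a single agent's behavior from a number of observations that depends only on the number of utility features. Inverse Correlated Equilibrium was proposed to bring similar savings to matrix games. We determine how large those savings can be in the worst case. Suppose that $N\ge2$ players, each with at most $n$ actions, play the maximum entropy $\rho$-correlated equilibrium for an unknown linear combination of $K$ known features. Predicting their play within total variation $\varepsilon$ takes

$$\Theta\big(\min\{K\log(1/\rho),\ Nn^2+K\}/\varepsilon^2\big)$$

observations, provided that $n$ is large, $\varepsilon$ is small, $2\le K\le(n-1)^{N-1}$ and $0\le\rho\le(\varepsilon/(Nn))^8$. In particular, for two perfectly rational players and two features, no method improves on counting joint-actions by more than a constant factor in the worst case. The upper bound is statistical, and we do not give an efficient algorithm for it.

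## 1 Introduction

A utility function can describe behavior far more concisely than a table of probabilities. Inverse optimal control turns this concision into accurate prediction [1, 15]. If one agent plays a maximum entropy distribution for a utility with $K$ weights, then $O(K/\varepsilon^2)$ observations determine its behavior to accuracy $\varepsilon$, however many actions it has.

Waugh, Ziebart and Bagnell [12] carried this program to matrix games. Their first approach, feature regret matching, has $O(Nn^2K)$ parameters, and they observe that it can simply reproduce the data when there are few players. Their second approach, internal regret matching, relaxes the constraints in order to generalize better, notably with two players. Their later work [13] shows that logarithmically many observations suffice to estimate the switch regrets, but accurate regrets need not determine the distribution of play. More recent statistical results concern the recovery of payoffs, either from Nash play [3] or from entropy-regularized zero-sum play [10]. To our knowledge, the number of observations needed for the prediction task of [12] has not been determined.

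In this work, we determine it in a setting very favorable to the learner. The features are correct, all players share one weight vector, and they play the maximum entropy correlated equilibrium [11] with a known small tolerance $\rho$. Only $K$ numbers are unknown, so one might expect the single-agent rate. For exact equilibria, the rate is instead $(Nn^2+K)/\varepsilon^2$ in the range of Theorem 1. Thus the product $Nn^2K$ can be improved to a sum, and no further. The lower bound comes from a game whose incentive constraints extract $\Theta(Nn^2)$ binary digits from a single weight and display them in the probabilities of the joint-actions.

The construction draws on several earlier ideas. We use Yarotsky's identity between the tent map and the parabola [14], whose linear relaxation was studied by Beach, Hildebrand and Huchette [5]. A compact polytope for an interpolant of the parabola also appears inside a game in the computational hardness proof of [2]. Digit extraction is a standard source of lower bounds for neural networks [4], and games with a prescribed polytope of correlated equilibrium payoffs are built in [9]. Our main task is to fit order $n^2$ extraction steps into $n$ actions per player, with every step statistically visible and little other information revealed.

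We first review the necessary background. We then state the prediction problem and prove the upper and lower bounds. We close with an example on which both approaches of [12] need order $n^2K$ observations, and with some open questions.

## 2 Background

### 2.1 Game Theory

**Definition 1.** *A **matrix game with linear utilities** has $N$ players, action sets $A_i$ of size at most $n$, and joint-actions $\mathcal A=\times_iA_i$. Player $i$ has features $f_i:\mathcal A\to[-1,1]^K$ and utility $u_i(a|w)=\langle f_i(a),w\rangle$, where $w\in[-1,1]^K$.*

For $x,y\in A_i$, let

$$\phi_{ixy}(a)=\mathbf 1[a_i=x]\,\big(f_i(y,a_{-i})-f_i(a)\big).$$

**Definition 2.** *Under a distribution $\sigma$ on $\mathcal A$, player $i$'s **switch regret** from $x$ to $y$ is $\langle\mathbb E_\sigma\phi_{ixy},w\rangle$. The **internal regret** on $x$ is the maximum of this quantity over $y$, and the **swap regret** is the sum of the internal regrets over $x$. We call $\sigma$ a **$\rho$-correlated equilibrium** if every player's swap regret is at most $\rho$.*

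Internal regrets are nonnegative, so the swap regret bounds every switch regret. For each $\rho\ge0$, the $\rho$-correlated equilibria form a nonempty compact convex set.

### 2.2 The Principle of Maximum Entropy

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both in nats, and $\mathrm{TV}$ for total variation distance. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Definition 3.** *Given $\rho$, the **maximum entropy equilibrium** $\sigma_w$ is the $\rho$-correlated equilibrium for weights $w$ that has the largest entropy.*

**Lemma 1** (from [6, Section 3])**.** *If $\sigma$ maximizes entropy over a closed convex set containing $\sigma'$, then $\mathrm{KL}(\sigma'\|\sigma)\le H(\sigma)-H(\sigma')$. If $\sigma$ maximizes entropy subject to prescribed means of functions $h_1,\dots,h_k$, then it is a limit of distributions proportional to $\exp(\sum_j\lambda_jh_j)$.*

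### 2.3 Density Estimation

**Lemma 2** (from [7, Chapters 4 and 6])**.** *Let $\mathcal P$ be a family of distributions on $\mathcal A$. Suppose the sets $\{a:\pi(a)>\pi'(a)\}$, for $\pi,\pi'\in\mathcal P$, have VC dimension $V$. Given $O((V+1)/\varepsilon^2)$ independent observations of any $\sigma$, the minimum distance estimate $\hat\sigma$ satisfies*

$$\mathrm{TV}(\hat\sigma,\sigma)\le3\inf_{\pi\in\mathcal P}\mathrm{TV}(\pi,\sigma)+\varepsilon$$

*with probability at least $2/3$. If $\mathcal P$ is finite, then $V\le2\log_2|\mathcal P|$.*

**Lemma 3** (Warren's bound, from [8])**.** *Any $v\ge k$ polynomials of degree at most two in $k$ real variables realize at most $(16ev/k)^k$ sign patterns.*

## 3 The Equilibrium Prediction Problem

**Problem** (Equilibrium Prediction)**.** *We are given the game's features, the tolerance $\rho$, and $m$ independent observations of $\sigma_w$ for an unknown $w$. We must output $\hat\sigma$ such that $\mathrm{TV}(\hat\sigma,\sigma_w)\le\varepsilon$ with probability at least $2/3$.*

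Let $m^*=m^*(N,n,K,\rho,\varepsilon)$ be the least $m$ such that every game with these parameters has a predictor that succeeds for all $w$. Predictors may be randomized and computationally unbounded.

**Theorem 1.** *There are absolute constants $n_0$ and $\varepsilon_0>0$ such that the following holds. If*

$$N\ge2,\quad n\ge n_0,\quad 2\le K\le(n-1)^{N-1},\quad 0<\varepsilon\le\varepsilon_0,\quad 0\le\rho\le\Big(\frac{\varepsilon}{Nn}\Big)^8,\tag{1}$$

*then, with the convention $\log(1/0)=\infty$,*

$$m^*=\Theta\left(\frac{\min\{K\log(1/\rho),\ Nn^2+K\}}{\varepsilon^2}\right).\tag{2}$$

*For $K=2$, the lower bound holds even on average over $w=(1,t)$ with $t$ uniform on $[0,1]$.*

The hard game depends on the parameters in (1). All implicit constants are absolute, and we do not optimize them.

For $N=K=2$ and $\rho=0$, the rate is $n^2/\varepsilon^2$, which the empirical distribution achieves with no model at all. Both the second player and the second feature are needed for this. With one feature and $\rho=0$, only the sign of $w$ matters. With one player, $\sigma_w$ lies in the closure of a $K$-parameter exponential family, and Lemma 2 gives $O(K/\varepsilon^2)$.

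The lower bound also applies to log-loss, the criterion used in [12]. By Pinsker's inequality, a prediction whose log-loss exceeds $H(\sigma_w)$ by at most $2\varepsilon^2$ is within $\varepsilon$ of $\sigma_w$.

### 3.1 Upper Bounds

Feature regret matching gives each switch its own vector of $K$ multipliers. For a maximum entropy equilibrium, these vectors can all be taken proportional to $w$, as in the log-linear form of [11]. This replaces the product by a sum.

**Lemma 4.** *For every game and every $\rho\ge0$, $O((Nn^2+K)/\varepsilon^2)$ observations suffice.*

*Proof.* Any distribution with the same switch regrets under $w$ as $\sigma_w$ is a $\rho$-correlated equilibrium. Hence $\sigma_w$ maximizes entropy given those regrets. By Lemma 1, it lies in the closure of the family $\mathcal P$ of distributions

$$\pi(a)=\exp\Big(\lambda_0+\sum_{i,x,y}\lambda_{ixy}\langle\phi_{ixy}(a),w\rangle\Big),$$

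in which both $\lambda$ and $w$ vary.

For fixed $a$, the condition $\pi(a)>\pi'(a)$ is a quadratic inequality in $k=2(Nn^2+K+1)$ variables. By Lemma 3, a shattered set of size $v\ge k$ satisfies $2^v\le(16ev/k)^k$, so $v=O(k)$. Lemma 2 completes the proof. ∎

A positive tolerance also limits how quickly the equilibrium can change with $w$.

**Lemma 5.** *For $0<\rho\le1$, $O\big(K\log(2KNn/(\rho\varepsilon))/\varepsilon^2\big)$ observations suffice.*

*Proof.* Let $\theta=\varepsilon^2/(144Nn)$ and suppose $\|w-w'\|_\infty\le\theta\rho/(2K)$. Swap regrets under $w$ and $w'$ then differ by at most $\theta\rho$.

Let $\pi$ be an exact correlated equilibrium for $w'$, and put $\sigma'=(1-\theta)\sigma_w+\theta\pi$. By convexity, its swap regrets under $w'$ are at most $(1-\theta)(1+\theta)\rho\le\rho$. Therefore

$$H(\sigma_{w'})\ge H(\sigma')\ge(1-\theta)H(\sigma_w).$$

By symmetry, $H(\sigma_w)\ge(1-\theta)H(\sigma_{w'})$. Lemma 1 now gives $\mathrm{KL}(\sigma'\|\sigma_{w'})\le2\theta\log|\mathcal A|$, and so

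$$\mathrm{TV}(\sigma_w,\sigma_{w'})\le\theta+\sqrt{\theta Nn}\le\varepsilon/6.$$

Apply Lemma 2, with accuracy $\varepsilon/2$, to the equilibria on a grid of weights with spacing $\theta\rho/(2K)$. ∎

These lemmas give the upper bound in (2). If $\rho=0$ or $K\ge Nn^2$, Lemma 4 is enough. Otherwise, (1) makes the logarithm in Lemma 5 equal to $O(\log(1/\rho))$, and we use the better of the two bounds.

### 3.2 Enforcing Linear Constraints

For the lower bounds, we assume (1) and use only weights with $w_1=1$, so constants are linear functions of $w$. We will impose linear constraints on play through actions that serve only as threatened deviations.

**Definition 4.** *A **test system** consists of **regular actions** $X_i$ for each player, an allowed set $S\subseteq\times_iX_i$, and a finite set of **tests** for each player. A test for player $i$ is a function $\tau(a_{-i}|w)$ of the other players' regular actions. It is linear in $w$, with coefficient vectors of $\ell_1$ norm at most $1/2$. We say that $\sigma$ **passes up to $\rho$** if*

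$$\sum_{a\in S:\,a_i=x}\sigma(a)\,\tau(a_{-i}|w)\le\rho\tag{3}$$

*for every player $i$, every $x\in X_i$ and every test $\tau$ of that player. It **passes exactly** if this holds with $\rho=0$.*

In the associated game, player $i$ may choose a regular action, one of its tests, or an exit action $\bot$. The utilities are

$$u_i(a|w)=\begin{cases}0&\text{if }a_i=\bot\text{ or }a\in S,\\ \tau(a_{-i}|w)&\text{if }a_i=\tau\text{ and all other players choose regular actions},\\ -w_1&\text{otherwise.}\end{cases}$$

Let $\delta_\bot$ be the point mass on $(\bot,\dots,\bot)$, and let $S^+$ be $S$ together with this joint-action.

**Lemma 6.** *If a distribution on $S$ passes exactly, then every mixture of it with $\delta_\bot$ is a correlated equilibrium. Conversely, every $\rho$-correlated equilibrium passes up to $\rho$ and has mass at most $2N\rho$ outside $S^+$.*

*Proof.* All utilities vanish on $S^+$. A deviation can earn a positive utility only by playing a test against regular actions, and (3) controls these deviations. This proves the first claim.

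For the converse, note that the utilities sum to at most $-1/2$ outside $S^+$. Indeed, if one player receives a test payoff, all the others receive $-1$. Otherwise no utility is positive and at least one is $-1$. Each player can secure zero by exiting, so each expected utility is at least $-\rho$. The bound on the mass follows.

Finally, switching from $x\in X_i$ to $\tau$ gains $\tau(a_{-i}|w)$ on $S$. Outside $S$ it loses nothing, since $x$ then earns the minimum utility $-1$. This gives (3). ∎

For a distribution $P$ on $S$, define

$$P^+=\frac{e^{H(P)}P+\delta_\bot}{e^{H(P)}+1},\qquad\text{so that}\qquad H(P^+)=\log\big(1+e^{H(P)}\big).$$

Let $U$, $U^+$ and $U_{\mathcal A}$ be uniform on $S$, $S^+$ and $\mathcal A$. Put $\beta=2N\rho$ and $Q=(1-\beta)U^++\beta U_{\mathcal A}$. Note that $Q$ does not depend on $w$.

**Lemma 7.** *Suppose $P$ has full support on $S$ and passes exactly under $w$. Then*

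$$\mathrm{KL}(\sigma_w\|Q)\le\mathrm{KL}(P\|U)+\varepsilon^4.\tag{4}$$

*Moreover, $\mathrm{TV}(\sigma_w,P^+)\le\varepsilon$ whenever*

$$\xi:=\sum_{a\in S}\sigma_w(a)\big(-\log P(a)-H(P)\big)\le\varepsilon^2.\tag{5}$$

*Proof.* By Lemma 6, $P^+$ is an equilibrium, so $H(\sigma_w)\ge H(P^+)$. The same lemma bounds the mass of $\sigma_w$ outside $S^+$ by $\beta$. Hence, for any $R$ with full support on $S^+$,

$$\mathrm{KL}\big(\sigma_w\,\|\,(1-\beta)R+\beta U_{\mathcal A}\big)\le-H(P^+)-\sum_{a\in S^+}\sigma_w(a)\log R(a)+\log\frac1{1-\beta}+\beta\log\frac{|\mathcal A|}{\beta}.$$

The last two terms vanish when $\beta=0$. In general they total at most $2\beta+\beta Nn+\sqrt\beta\le\varepsilon^4$, by (1).

For $R=U^+$, the first two terms total at most

$$\log\frac{1+|S|}{1+e^{H(P)}}\le\log|S|-H(P)=\mathrm{KL}(P\|U),$$

which proves (4).

For $R=P^+$, they total $(\sigma_w(S^+)-1)H(P^+)+\xi\le\xi$. Under (5), Pinsker's inequality then gives $\mathrm{TV}(\sigma_w,P^+)\le\beta+\sqrt{(\varepsilon^2+\varepsilon^4)/2}\le\varepsilon$. ∎

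Both lower bounds use the following version of Fano's argument. Fix

$$c=2^{-16},\qquad\kappa=400\,\varepsilon/c^2,$$

and take $\varepsilon_0$ small enough that $\kappa\le1/4$.

**Lemma 8.** *Suppose $S$ is identified with a product $S_0^J$, and put $\gamma=\kappa/\sqrt J$. Let $w$ be random. For each possible $w$, let $z_{w,1},\dots,z_{w,J}:S_0\to[-1,1]$ each sum to zero, and define*

$$P_w(e_1,\dots,e_J)=\prod_{j=1}^J\frac{1+\gamma z_{w,j}(e_j)}{|S_0|},\qquad v(w,w')=\frac1{J|S_0|}\sum_{j,e}\big(z_{w,j}(e)-z_{w',j}(e)\big)^2.$$

*Assume, for some $d\ge100$, that*

- *(a) each $P_w$ passes exactly under $w$ and satisfies (5), and*
- *(b) $\Pr_w[v(w,w')<c]\le e^{-d/16}$ for each possible $w'$.*

*Then any predictor that succeeds with probability $2/3$, over $w$ and the observations, needs $m\ge d/(60\kappa^2)=\Omega(d/\varepsilon^2)$.*

*Proof.* Relative entropy is at most $\chi^2$ divergence, so $\mathrm{KL}(P_w\|U)\le J\gamma^2=\kappa^2$. Since $P_w$ passes exactly, (4) gives

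$$\mathrm{KL}(\sigma_w\|Q)\le2\kappa^2.\tag{6}$$

Next we relate $v=v(w,w')$ to total variation. Let $L$ and $L'$ be the densities of $P_w$ and $P_{w'}$ with respect to $U$, and take norms and expectations under $U$. We have $\|L-1\|_2^2\le(1+\gamma^2)^J-1\le2\kappa^2$, and likewise for $L'$. Thus $\|L-L'\|_2\le3\kappa$.

Let $W=\sum_j(z_{w,j}-z_{w',j})(e_j)$. Its summands are independent, centered and bounded by two, so $\mathbb EW^4\le48J^2$. Hölder's inequality gives

$$(\gamma Jv)^2=\big(\mathbb E[(L-L')W]\big)^2\le\|L-L'\|_1\,\|L-L'\|_2\,\|W\|_4^2\le21\kappa J\,\|L-L'\|_1.$$

Hence $\mathrm{TV}(P_w,P_{w'})\ge\kappa v^2/42$. Each $P_w^+$ gives $S$ mass at least $1/2$, so passing to these mixtures loses at most a factor of two. Therefore $v\ge c$ implies

$$\mathrm{TV}(P_w^+,P_{w'}^+)\ge\kappa c^2/84>4\varepsilon.$$

By (b), any fixed distribution is within $2\varepsilon$ of $P_w^+$ with probability at most $e^{-d/16}$ over $w$.

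Consider the event $\mathrm{TV}(\hat\sigma,P_w^+)\le2\varepsilon$. By Lemma 7, it has probability at least $2/3$. If the observations were instead drawn from $Q$, independently of $w$, it would have probability at most $e^{-d/16}$. The data processing inequality and (6) yield

$$2m\kappa^2\ge\frac23\cdot\frac d{16}-\log2\ge\frac d{30}.\qquad∎$$

### 3.3 Extracting Digits with Linear Inequalities

On $[0,1]$, let $T(g)=2\min\{g,1-g\}$ be the tent map. Put $q(g)=g(1-g)$ and $\psi(g)=g+q(g)$. The identity behind Yarotsky's construction [14] is

$$4q(g)=\psi(T(g)).\tag{7}$$

**Definition 5.** *A **chain** of length $B$ with input $t\in[0,1]$ has **states** $(g_k,s_k)$, for $0\le k<B$, and the constraints*

$$0\le g_k,s_k\le1,\qquad g_0=t,$$

$$g_k\le2g_{k-1},\qquad g_k\le2-2g_{k-1},\qquad s_k\ge4s_{k-1}-g_k\qquad(k\ge1).$$

*It also has one **starting constraint**, either $s_0\ge(1-t)g_0$ or $s_0\ge q(t)$. Its **orbit** is $g_k^*=T^k(t)$, $s_k^*=q(g_k^*)$.*

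By (7), the orbit satisfies the constraints. Any shortfall in $g_k$ makes $s_k$ exceed $q(g_k)$, and this excess then quadruples at every step. Since $s_{B-1}\le1$, only the last few states have any appreciable freedom.

**Lemma 9.** *If every constraint of a chain is violated by at most $4^{-B}/7$, then*

$$\sum_k\big(|g_k-g_k^*|+|s_k-s_k^*|\big)\le2\log_2B+9.$$

*Proof.* Clip all variables to $[0,1]$. This changes the sum by at most one. Each constraint has coefficients of $\ell_1$ norm at most six, so it is now violated by at most $\eta=4^{-B}$.

Let $\Delta_k=T(g_{k-1})-g_k\ge-\eta$. For $x,y\in[0,1]$ we have $\psi(x)-\psi(y)=(x-y)(2-x-y)$ and $|x-y|\le2-x-y\le2$. Considering each sign of $\Delta_k$ gives

$$\psi(T(g_{k-1}))-\psi(g_k)\ge\Delta_k^2-3\eta.$$

Put $E_k=s_k-q(g_k)-4\eta/3$. The constraint on $s_k$ and (7) then imply

$$E_k\ge4E_{k-1}+\Delta_k^2.$$

Either starting constraint gives $E_0\ge-4\eta$, and $s_{B-1}\le1$ gives $E_{B-1}\le1$. So the sequence $4^{-k}E_k$ is nondecreasing and stays in $[-4^{1-B},4^{1-B}]$. It follows that

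$$|E_k|\le4^{k+1-B},\qquad|\Delta_k|\le3\cdot2^{k-B}.$$

Since $T$ is 2-Lipschitz and $q$ is 1-Lipschitz,

$$|g_k-g_k^*|\le(3k+1)2^{k-B},\qquad|s_k-s_k^*|\le(3k+4)2^{k-B}.$$

Both errors are at most $\min\{1,4B\,2^{k-B}\}$, whose sum over $k$ is at most $\log_2B+4$. ∎

### 3.4 Folding Chains into a Game

Giving each constraint its own test would allow only $O(n)$ states per player. However, (3) applies each test once for every regular action. We exploit this by folding the chains into matrices whose rows share their tests.

**The chains.** Fix positive integers $p,B,r,J$ such that

$$2p\le K,\qquad3J-1\le N,\qquad d:=pB\le Jr^2\le4d.\tag{8}$$

Draw $t_1,\dots,t_p$ independently and uniformly from $[0,1]$, and set

$$w=\big(1,\ t_1,\ t_2,q(t_2),\ \dots,\ t_p,q(t_p),\ 0,\dots,0\big).$$

Take states numbered $0,\dots,Jr^2$. The first $d$ form $p$ consecutive chains of length $B$ with inputs $t_1,\dots,t_p$. The remaining states are constrained to be zero. The first chain uses the starting constraint $s_0\ge(1-t_1)g_0$, and the others use the second form. All coefficients and right-hand sides are then linear in $w$. For $K=2$, there is one chain and $w=(1,t_1)$.

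**The matrices.** Form an array with $Jr$ rows and $4(r+1)$ columns. Row $\ell$, for $0\le\ell<Jr$, lists states $\ell r,\dots,(\ell+1)r$. They appear in increasing order if $\ell$ is even and in decreasing order if $\ell$ is odd. Each state occupies four cells, intended to hold $(g,-g,s,-s)$. Consecutive rows share one state, and its two copies occupy the same columns. Cut the array into matrices $Z_1,\dots,Z_J$ of $r$ rows each.

Treat the cells as variables, subject to three kinds of constraints.

- *Row constraints.* Each pair of cells intended to hold opposite values sums to zero. Each constraint on the states is imposed in every row that contains the states it involves.
- *Column constraints.* Two copies of a state within one matrix agree.
- *Links.* The two copies of a state shared by $Z_j$ and $Z_{j+1}$ agree.

We write each equality as two inequalities. The row constraints of $Z_j$ have the form

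$$\langle\alpha,Z_j(x,\cdot)\rangle\le b_{\alpha,x},\tag{9}$$

where $\alpha$ ranges over a single list of $O(r)$ vectors, each with at most three nonzero entries and $\|\alpha\|_1\le6$. If row $x$ does not need $\alpha$, we set $b_{\alpha,x}=6$. The column constraints have the same form with rows and columns exchanged. Filling in the orbits gives matrices with entries in $[-1,1]$ that satisfy every constraint.

**The players.** Each $Z_j$ is assigned a row player and a column player. The row player's regular actions are the rows $x$ of $Z_j$, a label $\bar y$ for each column $y$, and an action $0$. The column player's regular actions are the columns $y$, a label $\bar x$ for each row $x$, and an action $0$.

The pair's allowed set $S_0$ consists of the cells $(x,y)$ and the *auxiliary cells*

$$(x,\bar x),\quad(0,\bar x),\quad(\bar y,y),\quad(\bar y,0),\quad(0,0).$$

Thus $|S_0|=4r^2+14r+9\le27r^2$. Let $z_{w,j}$ equal the orbit value on each cell of $Z_j$ and zero on the auxiliary cells. It sums to zero. Figure 1 shows the resulting factor of $P_w$.

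| | columns $y$ | labels $\bar x$ | action $0$ |
|---|---|---|---|
| **rows $x$** | $1+\gamma Z_j$ | identity matrix | zeros |
| **labels $\bar y$** | identity matrix | zeros | ones |
| **action $0$** | zeros | ones | $1$ |

Figure 1: The intended distribution of pair $j$, multiplied by $|S_0|$

Each of the other players has one regular action, so the allowed set is $S=S_0^J$.

**The tests.** The row player's tests depend only on the partner's action. We write them as linear forms in a vector $\mu$ indexed by the partner's regular actions. In (3), this vector is one row of the pair's marginal. Put $M=100r$, $\mu_{\rm main}=\sum_y\mu_y$ and $\mu_{\rm lab}=\sum_x\mu_{\bar x}$. The tests are

$$\sum_y\alpha_y\mu_y-\sum_x\Big(\sum_y\alpha_y+\gamma b_{\alpha,x}\Big)\mu_{\bar x}-M\mu_0\qquad\text{for each }\alpha,\tag{10}$$

$$\pm(\mu_{\rm main}-\mu_0)-M\mu_{\rm lab},\tag{11}$$

$$\pm(\mu_{\bar x}-\mu_0)-M\mu_{\rm main}\qquad\text{for each }x.\tag{12}$$

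In words, the labels let the single test (10) use a different right-hand side in every row. Tests (11) and (12) equalize the auxiliary cells. The terms with $M$ switch each test off on the rows for which it is not intended.

The column player has the same tests with rows and columns exchanged. For each $j<J$, one further player enforces the four links between $Z_j$ and $Z_{j+1}$. For linked cells $e$ and $e'$, this player has the tests

$$\pm\big(\mathbf 1[\text{pair }j\text{ plays }e]-\mathbf 1[\text{pair }j+1\text{ plays }e']\big).$$

The remaining $N-(3J-1)$ players have no tests.

For a suitable absolute constant $C$, every player has at most $Cr$ actions, and dividing all tests by $Cr$ gives the normalization of Definition 4. We require $Cr\le n$. The features of the resulting game do not depend on $t_1,\dots,t_p$.

**Lemma 10.** *There is an absolute constant $B_0\ge100$ such that, if $B_0\le B\le\frac14\log_2(1/\rho)$, this game satisfies conditions (a) and (b) of Lemma 8.*

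*Proof.* We proceed in four steps.

*Step 1: $P_w$ passes exactly.* Evaluate the tests on the rows of Figure 1. On row $x$, test (10) equals $\gamma(\langle\alpha,Z_j(x,\cdot)\rangle-b_{\alpha,x})\le0$. Test (11) vanishes on row $\bar y$, and test (12) vanishes on row $0$.

On all other rows, (10) is at most $96r-M$, (11) is at most $16r-M$, and (12) is at most $1-3M/4$. These bounds are negative, and they also hold for the column player. The link tests have mean zero.

The derivation of (6) used only this fact, so $\mathrm{TV}(\sigma_w,Q)\le\kappa\le1/4$. As $Q(S)\ge3/4$, we obtain $\sigma_w(S)\ge1/2$.

*Step 2: the equilibrium nearly satisfies the constraints.* Restrict $\sigma_w$ to $S$ without renormalizing, and let $\mu_j$ be the marginal of pair $j$. By Lemma 6, each test, before rescaling, has value $O(n\rho)$ or less. Write $\approx$ for equality up to $O(n\rho)$.

Test (11) on row $\bar y$ and test (12) on row $0$ give

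$$\mu_j(\bar y,y)\approx\mu_j(\bar y,0),\qquad\mu_j(0,\bar x)\approx\mu_j(0,0).$$

The column player's tests give

$$\mu_j(x,\bar x)\approx\mu_j(0,\bar x),\qquad\mu_j(\bar y,0)\approx\mu_j(0,0).$$

So every auxiliary cell has mass $\approx\mu_j(0,0)$. By (10), every pair of opposite cells has total mass $\approx2\mu_j(0,0)$. Averaging over $S_0$ yields

$$\mu_j(0,0)\approx\nu:=\sigma_w(S)/|S_0|.$$

Define $\tilde z_j$ by $\mu_j=\nu(1+\gamma\tilde z_j)$, so that $\tilde z_j$ sums to zero. Substitute this expression into (10), its column counterpart and the link tests. We find that $\tilde z$ vanishes on the auxiliary cells and satisfies all row constraints, column constraints and links, up to an error of

$$O\Big(\frac{n\rho}{\gamma\nu}\Big)=O\Big(\frac{n^3\sqrt N\,\rho}{\varepsilon}\Big)=O(\varepsilon^3\sqrt\rho)=O(\varepsilon^34^{-B}).$$

Here we used (1) and the upper bound on $B$.

*Step 3: condition (5).* Choose one copy of each state in $\tilde z$. If $\varepsilon_0$ is small enough, Lemma 9 applies to every chain. Each variable is represented in at most four cells, and $J|S_0|\ge4pB$. Hence

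$$\omega:=\frac1{J|S_0|}\sum_{j,e}|\tilde z_j(e)-z_{w,j}(e)|\le\frac{2\log_2B+9}{B}+O(4^{-B}).$$

The function $\log P_w$ is a sum of functions of the individual pairs, and both $\tilde z_j$ and $z_{w,j}$ sum to zero. Therefore

$$\xi=-\nu\gamma\sum_{j,e}\big(\tilde z_j(e)-z_{w,j}(e)\big)\log\big(1+\gamma z_{w,j}(e)\big)\le2\gamma^2J\omega=2\kappa^2\omega.$$

Since $\kappa/\varepsilon$ is an absolute constant, a large enough absolute constant $B_0$ ensures that $\xi\le\varepsilon^2$. This proves (a).

*Step 4: condition (b).* The map $T^2$ sends each quarter of $[0,1]$ affinely onto $[0,1]$. So the quarters containing $T^k(t_i)$, for even $k<B$ and $i\le p$, are independent and uniform. There are at least $d/2$ such positions $(i,k)$.

Fix $w'$. At each position, at least two quarters lie at distance at least $1/8$ from the orbit value under $w'$. By Hoeffding's inequality, except with probability $e^{-d/16}$, the two orbits differ by at least $1/8$ in at least $d/8$ positions. Since $J|S_0|\le108d$, we then have

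$$v(w,w')\ge\frac{d/8}{64\cdot108\,d}>c.\qquad∎$$

### 3.5 Completing the Lower Bound

*Proof of the lower bound in Theorem 1.* Let $r_{\max}=\lfloor n/C\rfloor$ and $D=\lfloor(N+1)/3\rfloor\,r_{\max}^2$, so that $D=\Theta(Nn^2)$. Choose

$$B=\min\big\{\lfloor\tfrac14\log_2(1/\rho)\rfloor,\ D\big\},\qquad p=\min\big\{\lfloor K/2\rfloor,\ \lfloor D/B\rfloor\big\},\qquad d=pB,$$

$$r=\min\big\{r_{\max},\lceil\sqrt d\,\rceil\big\},\qquad J=\lceil d/r^2\rceil.$$

These choices satisfy (8) and $Cr\le n$. By (1), $B\ge B_0$ once $n_0$ is large. Moreover, $d=\Omega(\min\{K\log(1/\rho),Nn^2\})$. Lemmas 8 and 10 give

$$m^*=\Omega\big(\min\{K\log(1/\rho),Nn^2\}/\varepsilon^2\big).$$

This proves the lower bound when $K\le Nn^2$, including the claim about a uniform $t$.

When $K>Nn^2$, it remains to show that $m^*=\Omega(K/\varepsilon^2)$. We use the standard hypercube family of perturbations of the uniform distribution. Give each of the first $N-1$ players $n-1$ regular actions and no tests. Give the last player one regular action and one test.

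Let $d=\lfloor K/2\rfloor$. By (1), we can choose a set $S$ of $2d$ regular joint-actions, which we identify with $\{1,\dots,d\}\times\{\pm1\}$. Take $J=1$ and let $w_2,\dots,w_{d+1}$ be independent uniform signs, with any later weights zero. Put $z_w(k,\pm1)=\pm w_{k+1}$. The test is $\tau=(\gamma-z_w)/4$ on $S$ and zero elsewhere.

The mean of $z_w$ under $P_w$ is $\gamma$, so $P_w$ passes exactly. On $S$,

$$-\log P_w-H(P_w)=4\operatorname{artanh}(\gamma)\,\tau,$$

so Lemma 6 gives $\xi\le4\rho\le\varepsilon^2$. By Hoeffding's inequality, $v(w,w')\ge1$ except with probability $e^{-d/8}$. Lemma 8 now gives $m^*=\Omega(K/\varepsilon^2)$. ∎

## 4 An Example for Regret Matching

We now check that Lemma 4 improves on the two approaches of [12] themselves, and not merely on their parameter count. Let $\tilde\sigma$ be the empirical distribution. Both approaches return a distribution whose internal regret is at most that of $\tilde\sigma$, for every player, action and weight vector.

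**Lemma 11.** *For $n\ge3$ and $4\le K\le n+3$, there is a three-player game with $n(n-1)(K-3)$ joint-actions in which this requirement forces the prediction to equal $\tilde\sigma$. In this game, both approaches need $\Omega(n^2K)$ observations to predict $\sigma_w$ within total variation $1/2$ for some $w$, whereas $O(n^2)$ observations suffice for every $w$.*

*Proof.* Let $A_1=\{0,\dots,n-1\}$, $A_2=\{1,\dots,n-1\}$ and $A_3=\{1,\dots,K-3\}$. Let $c_0,\dots,c_{n-1}$ be the vertices of a regular polygon $\Pi$ inscribed in the unit circle. Set $f_2=f_3=0$ and

$$f_1(a)=\big(0,\ c_{a_1},\ \mathbf 1[a_1=a_2]\,\mathbf e_{a_3}\big),$$

where $\mathbf e_k$ is the $k$th standard basis vector of $\mathbb R^{K-3}$. With the convention $\sigma(x,0,\cdot)=0$, and writing $\sigma(x)$ for player 1's marginal,

$$\mathbb E_\sigma\phi_{1xy}=\big(0,\ \sigma(x)(c_y-c_x),\ \sigma(x,y,\cdot)-\sigma(x,x,\cdot)\big).$$

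By separation, the requirement says that each of these vectors is a convex combination of the vectors $\mathbb E_{\tilde\sigma}\phi_{1xy'}$, for $y'\in A_1$. The polygon coordinates give $\sigma(x)(\Pi-c_x)\subseteq\tilde\sigma(x)(\Pi-c_x)$. Hence $\sigma(x)\le\tilde\sigma(x)$ for every $x$, and the two marginals are equal.

If $\sigma(x)>0$, the convex combination must put all its weight on $y'=y$, because $c_y$ is a vertex. So $\mathbb E_\sigma\phi_{1xy}=\mathbb E_{\tilde\sigma}\phi_{1xy}$. Subtracting the equation for $y=0$ gives $\sigma(x,y,\cdot)=\tilde\sigma(x,y,\cdot)$. Thus $\sigma=\tilde\sigma$.

For $w=(1,0,\dots,0)$, all utilities vanish and $\sigma_w$ is uniform. Then $\mathrm{TV}(\tilde\sigma,\sigma_w)\ge1-m/|\mathcal A|$. The upper bound is Lemma 4. ∎

## 5 Conclusion and Future Work

In this paper, we determined the worst-case number of observations needed to predict a maximum entropy correlated equilibrium, up to constant factors, throughout the range (1). For exact equilibria, the $Nn^2K$ parameters of feature regret matching can be reduced to $Nn^2+K$. No method removes the term $Nn^2$, even with two features. With a small positive tolerance, the cost grows as $K\log(1/\rho)/\varepsilon^2$ until it reaches that ceiling, so in the worst case more precise players are harder to predict.

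The estimator of Lemma 4 searches a nonconvex family, and we do not know whether its rate can be attained in polynomial time. The exact rate for tolerances above the range (1) is also open. Finally, our hard games are deliberately engineered, and it would be useful to identify natural classes of games that retain the single-agent rate.
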